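# LOCAL MINIMAX OPTIMALITY, UP TO LOGARITHMS, OF MAXIMUM LIKELIHOOD FOR INTERVAL CENSORING AND CERTAIN OTHER MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

Let $r_n^2$ be the squared Hellinger risk of the nonparametric maximum likelihood estimator at a mixture density $f_0$. Let $R_n$ be the minimax risk over the part of the model within distance $r_n$ of $f_0$. For interval censoring we prove that $r_n^2\le C(\log n)^2(R_n+1/n)$, for every distribution of the event time and every independent inspection scheme with a finite expected number of inspections. The same holds with $(\log n)^4$ for kernels that are log-concave in a parameter ranging over a compact interval, under a polynomial bracketing condition on the kernel. A similar bound holds for positive kernels that are log-Lipschitz in a bounded finite-dimensional parameter, under an integrability condition. These results come from an inequality for mixtures of $N$ arbitrary densities, which contains one further explicit term. Neither this term nor a logarithmic factor can be omitted in general. No entropy bound for the class of mixtures is assumed.

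*AMS subject classifications.* Primary 62G05; secondary 62C20, 62G20, 62N01.

*Key words and phrases.* Adaptation, Hellinger distance, interval censoring, Lewis weights, local minimax risk, maximum likelihood, mixture model.

## 1. Introduction

This paper asks whether nonparametric maximum likelihood is as accurate as any other method in a mixture model. One aim of van de Geer (1993) was to connect maximum likelihood with the theory of optimal rates of Birgé (1983). Her main examples were mixtures: interval censoring, monotone densities and convolutions. She also showed by entropy calculations that the rate can improve at particular densities. We establish the connection, up to logarithmic factors, for large classes of mixture models and separately at every density. The rate itself need not be known.

Let $k(\cdot,y)$, $y\in\mathscr Y$, be probability densities with respect to a σ-finite measure $\mu$ on $\mathscr X$. For a probability measure $\theta$ on $\mathscr Y$, put $f_\theta=\int k(\cdot,y)\,\theta(dy)$ and $dP_\theta=f_\theta\,d\mu$. Let $\mathscr F$ be the class of all $f_\theta$. We observe $X_1,\dots,X_n$, $n\ge2$, independent with density $f_0=f_{\theta_0}$, distribution $P_0$ and empirical distribution $P_n$. The maximum likelihood estimator (MLE) $\hat f_n=f_{\hat\theta_n}$ is any maximizer of $\int\log f\,dP_n$ over $\mathscr F$. We suppose that it exists, with a finite likelihood, and that it and the suprema of kernels used below are measurable.

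Write $h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2\,d\mu$, and define

$$r_n^2=E\,h^2(\hat f_n,f_0),\qquad R_n(\delta)=\inf_{\tilde f_n}\ \sup_{f\in\mathscr F,\ h(f,f_0)\le\delta}E_f\,h^2(\tilde f_n,f).$$

The infimum is over all density estimators, which may depend on $f_0$ and $\delta$. Our results have the form

$$r_n^2\le C(\log n)^p\,\{R_n(r_n)+1/n\}.\tag{1.1}$$

Thus, apart from the term $1/n$, no estimator improves on $r_n^2$ by more than a logarithmic factor throughout the ball of radius $r_n$ around $f_0$, even if it is told that the truth lies in this ball. We prove the following.

- For interval censoring, (1.1) holds with $p=2$ for every $\theta_0$ and every independent inspection scheme with a finite expected number of inspections. The constant depends only on that expectation (Theorem 6.1).
- Suppose $\mathscr Y$ is a compact interval, $k(x,\cdot)$ is log-concave, and the kernel can be bracketed on polynomially many equal subintervals. Then (1.1) holds with $p=4$ (Theorem 5.3). A version covers deconvolution with any log-concave error, and monotone and multiply monotone densities, under a moment condition on $\theta_0$ (Example 5.4).
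- For positive log-Lipschitz kernels with a bounded $d$-dimensional parameter, under an integrability condition, (1.1) holds with $p=1$ and with $(\log n)^d/n$ in place of $1/n$ (Example 4.2).
- For mixtures of $N$ arbitrary densities, (1.1) holds with the factor $\log(2nN)$, after adding a term defined by the posterior distributions of the latent variable (Theorem 3.1).

Since $R_n(r_n)$ is at most the global minimax risk, (1.1) gives in particular minimax optimality up to logarithms. It also gives rates from plain Hellinger entropy. If a class is covered by $e^H$ Hellinger balls of radius $u$, its minimax risk is at most

$$C\{u^2+(H+1)/n\}\tag{1.2}$$

[Le Cam (1973), Birgé (1983)]. So (1.1) justifies van de Geer's rule of thumb, that the rate solves $H=nu^2$, as an upper bound up to logarithms. Only one scale is involved, and no entropy integral.

General upper bounds for the MLE use entropy with bracketing, or random entropy, of the whole class of densities. See van de Geer (1993, 1996), Birgé and Massart (1993), Wong and Shen (1995) and Kaji (2026). These quantities can exceed the Hellinger entropy, and mixture models have been treated one at a time. Examples are Ghosal and van der Vaart (2001), Gao and Wellner (2009), Kim, Kur and Guntuboyina (2024) and Wang and Li (2026). Zhang and Volgushev (2026) prove adaptation to finitely supported $\theta_0$ for Gaussian and Poisson kernels. For finite families of kernels, Dalalyan and Sebbar (2018) and Compton et al. (2026) obtain rates that are optimal for the worst family of a given size, whereas (1.1) refers to the given family and the given $f_0$. The closest result we know is that of Zhang (2013) in Gaussian regression. He shows that a modification of least squares is globally minimax over an $\ell_1$-ball, up to a logarithm, for every design matrix.

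Where a sharp rate is already known, as for one inspection time, (1.1) loses a logarithmic factor. We do not claim that our powers of $\log n$ are the smallest possible.

The starting point is a variant of van de Geer's basic inequality for convex models. Put $\psi_f=(f-f_0)/(f+f_0)$, with $0/0=0$. Let $\mathscr E_n(\delta)$ be the event that some $f\in\mathscr F$ satisfies

$$h(f,f_0)\ge\delta\qquad\text{and}\qquad\int (f_0/f)\,dP_n\le1+4/n.$$

**LEMMA 1.1.** *Almost surely, $\int(f/\hat f_n)\,dP_n\le1$ for all $f\in\mathscr F$, so that $h(\hat f_n,f_0)\ge\delta$ implies $\mathscr E_n(\delta)$. On $\mathscr E_n(\delta)$ there is, almost surely, an $f\in\mathscr F$ with $h(f,f_0)=\delta$ and*

$$\int\psi_f\,d(P_n-P_0)\ge\delta^2-2/n.$$

*Moreover, $|\psi_f|\le1$ and $\int\psi_f^2\,dP_0\le4h^2(f,f_0)$ for all $f$.*

**PROOF.** For the first statement, differentiate the log-likelihood at $\hat f_n$ in the direction of $f$. Next, the functional $f\mapsto\int(f_0/f)\,dP_n$ is convex and equals 1 at $f_0$. We may therefore move $f$ towards $f_0$ until $h(f,f_0)=\delta$. Since $\psi_f\ge\frac12(1-f_0/f)$, we then have $\int\psi_f\,dP_n\ge-2/n$. Finally, $\Delta=\int(f-f_0)^2/(f+f_0)\,d\mu$ lies between $2h^2(f,f_0)$ and $4h^2(f,f_0)$, while $\int\psi_f\,dP_0=-\Delta/2$ and $\int\psi_f^2\,dP_0\le\Delta$. □

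To bound this empirical process, we average the mixing distributions at which it is large. We cut the average into small atoms, whose sizes are chosen by a regularized version of the weights of Lewis (1978) [see also Cohen and Peng (2015)]. The construction defines an effective dimension $D$. The process splits into a $D$-dimensional part and a maximum over the kernels, much as in Zhang (2013). Conversely, sampling the same atoms at random, in the spirit of Maurey's method [Pisier (1981)], gives a prior near $f_0$ under which estimation is hard if $D$ is large.

Section 2 carries out these two steps, and Section 3 combines them for finitely many kernels. Section 4 passes to general kernels. Section 5 treats log-concave likelihoods and Section 6 interval censoring. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

## 2. Weights, effective dimension and probability inequalities

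In this section and the next, $\mathscr Y=\{1,\dots,N\}$ and $k_j=k(\cdot,j)$. We remove from $\mathscr X$ the points where all $k_j$ vanish. Put

$$\ell=\log(2nN),\qquad L=L_0\ell,\qquad \Theta(\delta)=\{\theta:\ h(f_\theta,f_0)\le\delta,\ \min_j\theta_j\ge1/(nN)\}.$$

Here $L_0$ is a sufficiently large absolute constant. The constants $C$ and $c$ in the proofs of this section do not depend on it.

Fix a $\theta$ with positive coordinates and a measurable set $B\subset\mathscr X$. Let

$$g=f_\theta,\qquad \Lambda_j=\max\Big\{1,\ \sup_{x\notin B}k_j(x)/g(x)\Big\},\qquad\Lambda=\sum_j\theta_j\Lambda_j .$$

Since $\theta_jk_j\le g$, we have $\Lambda\le N$. We use the Hilbert space with inner product

$$\langle u,v\rangle=\int_{B^c}\frac{uv}{g}\,d\mu$$

and norm $\|\cdot\|$. Operators act on the span $V$ of $k_1,\dots,k_N$ in this space, and $u\otimes u$ is the map $v\mapsto\langle u,v\rangle u$. The norm of $L_2(\mu)$ is written $\|\cdot\|_\mu$.

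**LEMMA 2.1.** *There are weights $s_j\ge L\Lambda_j$ with the following property. Put*

$$w_j=k_j/s_j,\quad \lambda_j=\theta_js_j,\quad \Sigma=n\sum_j\lambda_j\,w_j\otimes w_j,\quad A=(I+\Sigma)^{-1},\quad D=\operatorname{tr}(A\Sigma).$$

*Then*

$$n\langle w_j,Aw_j\rangle\le1/L\quad\text{for all }j,\qquad\lambda:=\sum_j\lambda_j\le L(\Lambda+D).\tag{2.1}$$

**PROOF.** Regard $A$ as a function of $s=(s_j)$. The map with coordinates

$$s\mapsto\max\big\{L\Lambda_j,\ (Ln\langle k_j,Ak_j\rangle)^{1/2}\big\}$$

is continuous. Since $0\le A\le I$, it sends the box $\prod_j[L\Lambda_j,\ L\Lambda_j+\sqrt{Ln}\,\|k_j\|]$ into itself. By Brouwer's theorem it has a fixed point. There the first inequality holds, and for each $j$ either it is an equality or $s_j=L\Lambda_j$. In both cases

$$\lambda_j\le L\theta_j\Lambda_j+Ln\lambda_j\langle w_j,Aw_j\rangle .$$

Summing over $j$ gives the second inequality. □

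We call the $w_j$ *atoms* and $D\le N$ the *effective dimension*. By construction,

$$g=\sum_j\lambda_jw_j,\qquad\int w_j\,d\mu\le1/L,\qquad w_j\le g/L\ \text{ on }B^c.\tag{2.2}$$

The next lemma shows that $A$ and $A^{1/2}$ act on an atom through a small relative change of $\theta$.

**LEMMA 2.2.** *Let $\alpha=1$ or $\alpha=1/2$. There are numbers $c_{lj}$ with*

$$|c_{lj}|\le1/L,\qquad\sum_j\lambda_jc_{lj}^2\le1/L,\tag{2.3}$$

*such that the functions $\gamma_j=\sum_lc_{lj}\lambda_lw_l$ satisfy $A^\alpha w_j=w_j-\gamma_j$ in $V$. On all of $\mathscr X$,*

$$|\gamma_j|\le g/L,\qquad\sum_j\lambda_j\gamma_j^2\le g^2/L.\tag{2.4}$$

**PROOF.** Let $\phi(t)=\{1-(1+t)^{-\alpha}\}/t$, with $\phi(0)=\alpha$, and put $\Phi=\phi(\Sigma)$. Then $A^\alpha=I-\Sigma\Phi$. As $0\le\phi(t)\le1/(1+t)$, we have $0\le\Phi\le A$ and $\Phi\Sigma\Phi\le A$.

Take $c_{lj}=n\langle w_l,\Phi w_j\rangle$, so that $\gamma_j=\Sigma\Phi w_j$ in $V$. The first part of (2.3) follows from (2.1) and the Cauchy–Schwarz inequality. The second follows from $\sum_j\lambda_jc_{lj}^2=n\langle w_l,\Phi\Sigma\Phi w_l\rangle$. For (2.4), use (2.2) and $\gamma_j^2\le g\sum_lc_{lj}^2\lambda_lw_l$. □

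We first show that a small effective dimension makes the MLE accurate.

**THEOREM 2.3.** *Let $n\delta^2\ge L$. Suppose that for every $\theta\in\Theta(\delta)$ there are a set $B$ and weights as in Lemma 2.1 such that $P_\theta(B)$, $\Lambda/n$ and $D/n$ are all at most $\delta^2/L$. Then*

$$\operatorname{Prob}(\mathscr E_n(\delta))\le2\exp(-cn\delta^2).$$

**PROOF.** Let $S$ be a countable dense subset of $\{\vartheta:h(f_\vartheta,f_0)=\delta\}$. Let $\mathscr E$ be the event that $\int\psi_{f_\vartheta}\,d(P_n-P_0)>\delta^2/2$ for some $\vartheta\in S$, and on $\mathscr E$ let $\tilde\vartheta$ be the first such $\vartheta$. By Lemma 1.1 and continuity, it suffices to bound $\operatorname{Prob}(\mathscr E)$, which we may suppose positive.

Define the nonrandom mixing distribution

$$\theta=\Big(1-\frac1n\Big)\frac{\theta_0+E(\tilde\vartheta\mid\mathscr E)}2+\frac1{nN}(1,\dots,1).$$

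Convexity of $h^2$ gives $\theta\in\Theta(\delta)$. Take the corresponding $B$ and weights. We have $\theta_0\le4\theta$ and $E(\tilde\vartheta\mid\mathscr E)\le4\theta$ coordinatewise, and in particular $f_0\le4g$. Put

$$T=\Big\{\vartheta\in S:\sum_j\vartheta_js_j\le8\lambda\Big\},\qquad W=\sup_{\vartheta\in T}\Big|\int\psi_{f_\vartheta}\,d(P_n-P_0)\Big|.$$

By Markov's inequality, $\operatorname{Prob}(\tilde\vartheta\in T\mid\mathscr E)\ge1/2$. Hence

$$\operatorname{Prob}(\mathscr E)\le2\operatorname{Prob}(W>\delta^2/2).\tag{2.5}$$

Let $B'=B\cup\{g>100f_0\}$. Where $g>100f_0$ we have $81f_0\le(\sqrt g-\sqrt{f_0})^2$. Thus $P_0(B')\le4\delta^2/L+2\delta^2/81\le\delta^2/32$. For $x\notin B'$, $\psi_f(x)$ is a 200-Lipschitz function of $(f-f_0)(x)/g(x)$ that vanishes at zero.

Let $e_1,\dots,e_n$ be independent random signs, and define the linear functional

$$Z(u)=\sum_{i:\,X_i\notin B'}e_i\,\frac{u(X_i)}{g(X_i)},\qquad u\in V .$$

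It satisfies $EZ(u)^2\le4n\|u\|^2$. Symmetrization and the contraction principle [Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12] give

$$EW\le\frac{\delta^2}{16}+\frac Cn\,E\sup_{\vartheta\in T}|Z(f_\vartheta-f_0)|.\tag{2.6}$$

Put $\xi_j=Z(Aw_j)$ and $\xi=\max_j|\xi_j|$. By (2.2) and Lemma 2.2, the terms of $\xi_j$ are bounded by $2/L$. By (2.1), its variance is at most $4/L$. Bernstein's inequality and a union bound therefore yield

$$E\xi\le C\big(\sqrt{\ell/L}+\ell/L\big)\le C/\sqrt{L_0}.$$

Now let $u=f_\vartheta-f_0$ with $\vartheta\in T$, and write $u=Au+A\Sigma u$. Since $\lambda\le2n\delta^2$,

$$|Z(Au)|=\Big|\sum_j(\vartheta_j-\theta_{0j})s_j\xi_j\Big|\le12\lambda\xi\le24n\delta^2\xi .$$

For the other part, $Z(A\Sigma u)=n\langle u,z\rangle$, where $z=\sum_j\lambda_j\xi_jw_j$. By (2.2), $|z|\le\xi g$. The identity holds for every $u\in V$, so summing over an orthonormal basis gives

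$$E\|z\|^2\le\frac4n\operatorname{tr}\{(A\Sigma)^2\}\le\frac{4D}n\le\frac{4\delta^2}L .$$

With $v=|\sqrt{f_\vartheta}-\sqrt{f_0}|$ we have $|u|\le2\sqrt{f_0}\,v+v^2$ and $\|v\|_\mu^2=2\delta^2$. Therefore

$$|\langle u,z\rangle|\le4\sqrt2\,\delta\|z\|+2\delta^2\xi .$$

Inserting these bounds in (2.6), we find $EW\le\delta^2/16+C\delta^2/\sqrt{L_0}\le\delta^2/8$.

The functions in $W$ are bounded by 1 and have variance at most $4\delta^2$. Talagrand's inequality [see Bousquet (2002)] then states that

$$\operatorname{Prob}\big(W>2EW+C\delta\sqrt{x/n}+Cx/n\big)\le e^{-x},\qquad x>0.$$

Take $x=cn\delta^2$ and use (2.5). □

In the other direction, a large effective dimension is an obstacle for every estimator.

**THEOREM 2.4.** *Let $n\delta^2\ge L_0L$. Suppose that for some $\theta\in\Theta(\delta)$, some $B$ and some weights as in Lemma 2.1,*

$$P_\theta(B)\le\delta^2/L\le D/n .$$

*Then $R_n(2\delta)\ge c\,\delta^2/L$.*

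**PROOF.** Write $\sigma^2=D/n$. Then $P_\theta(B)\le\sigma^2$ and $D\ge L_0$.

*The prior.* Apply Lemma 2.2 with $\alpha=1/2$, and define $b_j=w_j-\gamma_j$ on all of $\mathscr X$. In $V$ we have $b_j=A^{1/2}w_j$, so

$$\|b_j\|^2\le\frac1{nL},\qquad\sum_j\lambda_j\,b_j\otimes b_j=\frac{A\Sigma}n\le\frac In,\qquad\sum_j\lambda_j\|b_j\|^2=\sigma^2.\tag{2.7}$$

Let $\nu_j$ be independent Poisson variables with means $\lambda_j$, and put

$$U=\sum_j(\nu_j-\lambda_j)b_j,\qquad\zeta_l=\sum_j(\nu_j-\lambda_j)c_{lj},\qquad t=\frac{t_0\delta}{\sigma\sqrt L}\le t_0 .$$

The absolute constant $t_0\le1/6$ is chosen below. Consider

$$p_\nu=g+tU=\sum_l\{(1-t-t\zeta_l)\lambda_l+t\nu_l\}\,w_l .\tag{2.8}$$

If $\max_l|\zeta_l|\le2$, each coefficient is at least $\lambda_l/2$. In that case $p_\nu\ge g/2$, and $q_\nu=p_\nu/\int p_\nu\,d\mu$ belongs to $\mathscr F$. Otherwise put $q_\nu=g$. Given $\nu$, draw $n$ observations from $q_\nu$.

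Let $\Omega=\{\max_l|\zeta_l|\le1\}$. By (2.3), $\log E\exp(\pm L\zeta_l/2)\le L/4$. Hence $\operatorname{Prob}(\Omega^c)\le2Ne^{-L/4}$. Since $\lambda\le2LN$, this gives

$$\operatorname{Prob}(\Omega^c)\le1/L,\qquad\lambda\operatorname{Prob}(\Omega^c)\le1.\tag{2.9}$$

*No statistic is well correlated with $U$.* Let $\nu^{(j)}$ be $\nu$ with its $j$th coordinate raised by one. Let $H_j$ be the $L_2$-distance between the square roots of the joint densities of the sample under $q_\nu$ and under $q_{\nu^{(j)}}$. Always $H_j^2\le2$.

On $\Omega$, both $q_\nu$ and $q_{\nu^{(j)}}$ come from (2.8), and $p_{\nu^{(j)}}=p_\nu+tw_j-t\gamma_j$. Thus

$$\big(\sqrt{p_{\nu^{(j)}}}-\sqrt{p_\nu}\big)^2\le\begin{cases}2t^2b_j^2/g&\text{on }B^c,\\ 2tw_j+4t^2\gamma_j^2/g&\text{on }B.\end{cases}$$

Normalization multiplies the squared distance by at most 8, and taking $n$ observations multiplies it by at most $n$. By (2.2), (2.4), (2.7) and (2.9),

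$$\sum_j\lambda_jEH_j^2\le Cn\{t^2\sigma^2+tP_\theta(B)\}+2\le C(t_0+1/L_0)\,n\sigma^2.\tag{2.10}$$

We also need the bound

$$E\Big\|\sum_j\nu_j\,b_j\otimes b_j\Big\|_{\rm op}\le3/n.\tag{2.11}$$

For independent random symmetric matrices $M_j$, one has $E\operatorname{tr}\exp\sum_jM_j\le\operatorname{tr}\exp\sum_j\log Ee^{M_j}$ [Tropp (2012), Lemma 3.4]. Take $M_j=\nu_jQ_j$, where $Q_j=nL\,b_j\otimes b_j\le I$. Then $\log Ee^{M_j}=\lambda_j(e^{Q_j}-I)\le2\lambda_jQ_j$, and the sum of these operators is at most $2LI$. Jensen's inequality gives $E\|\sum_jM_j\|_{\rm op}\le\log N+2L$, which proves (2.11).

Let $\hat U$ be any statistic with $\|\hat U\|\le1$, and put $\varphi_j=\langle\hat U,b_j\rangle$. Write $E_\nu$ for expectation given $\nu$. The Poisson identity $E\nu_jF(\nu)=\lambda_jEF(\nu^{(j)})$ and two applications of the Cauchy–Schwarz inequality give

$$\begin{aligned}E\langle\hat U,U\rangle&=\sum_j\lambda_jE\big(E_{\nu^{(j)}}\varphi_j-E_\nu\varphi_j\big)\\&\le\sum_j\lambda_jE\Big\{H_j\big(2E_{\nu^{(j)}}\varphi_j^2+2E_\nu\varphi_j^2\big)^{1/2}\Big\}\\&\le\Big(\sum_j\lambda_jEH_j^2\Big)^{1/2}\Big(2E\sum_j(\nu_j+\lambda_j)\varphi_j^2\Big)^{1/2}.\end{aligned}$$

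By (2.7) and (2.11), the last factor is at most $\sqrt{8/n}$. In view of (2.10), we can fix $t_0$ so that, for large $L_0$,

$$E\langle\hat U,U\rangle\le\sigma/8.\tag{2.12}$$

*Moments of $U$.* By (2.7),

$$E\|U\|^2=\sigma^2,\qquad E\|U\|^4\le3\sigma^4+\sum_j\lambda_j\|b_j\|^4\le4\sigma^4.$$

Hölder's inequality then gives $E\|U\|\ge\sigma/2$.

On $B^c$, (2.2) and (2.4) give $|b_j|\le2g/L$ and $EU^2=\sum_j\lambda_jb_j^2\le4g^2/L$. Hence $EU^4\le16g^2EU^2/L$ on $B^c$, and

$$E\|U^2/g\|^2\le16\sigma^2/L.\tag{2.13}$$

Next, $\int b_j\,d\mu=\langle b_j,g\rangle+\int_Bw_j\,d\mu-\int_B\gamma_j\,d\mu$. Applying (2.7), (2.2) and (2.4) to the three terms, we get

$$E\Big(\int U\,d\mu\Big)^2\le3\Big\{\frac1n+\frac{P_\theta(B)}L+\frac{P_\theta(B)^2}L\Big\}\le\frac{9\sigma^2}{L_0}.\tag{2.14}$$

Finally, on $\Omega$ we have $p_\nu\le g+t\sum_l\nu_lw_l$ and

$$h^2(q_\nu,g)\le2\|\sqrt{p_\nu}-\sqrt g\|_\mu^2\le2t^2\|U\|^2+2\int_B(p_\nu+g)\,d\mu .$$

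Thus $E\,1_\Omega h^2(q_\nu,g)\le C\delta^2/L$. By Markov's inequality and (2.9), the event $\Omega_1=\Omega\cap\{h(q_\nu,f_0)\le2\delta\}$ has probability at least $1-C/L$.

*Conclusion.* Let $\tilde f_n$ be an estimator with risk at most $\rho$ on the ball of radius $2\delta$ around $f_0$. Put

$$Y=\frac2t\sqrt g\,\Big(\sqrt{\tilde f_n}-\sqrt g\Big),\qquad\hat U=Y/\|Y\|,$$

with $\hat U=0$ if $\|Y\|=0$. We have $|\sqrt{1+x}-1-x/2|\le x^2/2$ for $x\ge-1$, and on $\Omega$ we have $\|\sqrt{q_\nu}-\sqrt{p_\nu}\|_\mu\le t|\int U\,d\mu|$. So on $\Omega$,

$$\|Y-U\|\le\frac{2\sqrt2}t\,h(\tilde f_n,q_\nu)+2\Big|\int U\,d\mu\Big|+t\|U^2/g\|.$$

Use $\langle\hat U,U\rangle\ge\|U\|-2\|Y-U\|$ on $\Omega_1$, and $\langle\hat U,U\rangle\ge-\|U\|$ on its complement. With (2.13) and (2.14), this gives

$$E\langle\hat U,U\rangle\ge\frac\sigma2-\frac{C\sigma}{\sqrt{L_0}}-\frac{C\sqrt\rho}t .$$

For large $L_0$, comparison with (2.12) yields $\rho\ge ct^2\sigma^2=ct_0^2\delta^2/L$. □

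## 3. Application to mixtures of finitely many densities

Let $\pi_\theta(j\mid x)=\theta_jk_j(x)/f_\theta(x)$ be the posterior distribution of the latent index. Define

$$\eta_n(\delta)=\sup_{\theta\in\Theta(\delta)}\ \inf_B\Big\{P_\theta(B)+\frac1n\sum_j\sup_{x\notin B}\pi_\theta(j\mid x)\Big\},$$

where an empty supremum is zero. This quantity is small if, outside an unlikely set of observations, all posteriors are dominated by one measure of mass much less than $n$.

**THEOREM 3.1.** *Let $k_1,\dots,k_N$ be arbitrary densities, let $f_0$ be any mixture of them, and put $\ell=\log(2nN)$. There is an absolute constant $C_1$ such that*

$$\delta^2\ge C_1\ell\,\{R_n(2\delta)+\eta_n(\delta)+1/n\}\tag{3.1}$$

*implies $\operatorname{Prob}(\mathscr E_n(\delta))\le2e^{-cn\delta^2}\le1/n$. Consequently,*

$$r_n^2\le4C_1\ell\,\{R_n(r_n)+\eta_n(r_n)+1/n\}.\tag{3.2}$$

**PROOF.** Take $C_1$ large in terms of $L_0$. Then (3.1) gives $n\delta^2\ge L_0L$. For each $\theta\in\Theta(\delta)$ it also provides a set $B$ for which $P_\theta(B)$ and $\Lambda/n$ are at most $\delta^2/L$, because $\Lambda\le1+\sum_j\sup_{x\notin B}\pi_\theta(j\mid x)$. Choose weights by Lemma 2.1. If $D/n\ge\delta^2/L$ for some $\theta$, Theorem 2.4 contradicts (3.1). So Theorem 2.3 applies.

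If (3.2) fails, then (3.1) holds with $\delta=r_n/2$. Lemma 1.1 gives $r_n^2\le r_n^2/4+1/n$, which contradicts (3.1). □

**EXAMPLE 3.2.** Suppose that $k_i\le Sk_j$ for all $i$ and $j$. Then $\pi_\theta(j\mid x)\le S\theta_j$, so $\eta_n\le S/n$. Without any further structure,

$$r_n^2\le C\log(2nN)\,\{R_n(r_n)+S/n\}.$$

**EXAMPLE 3.3.** The term $\eta_n$ cannot be dropped. Let $n\ge3$, $M=n^3$ and $\mathscr X=\{0,1,\dots,M\}$, with counting measure. As kernels take the uniform density $f_0$ on $\{1,\dots,M\}$ and

$$k_j=\tfrac12f_0+2n^{-2}1_{\{j\}}+\big(\tfrac12-2n^{-2}\big)1_{\{0\}},\qquad j=1,\dots,M.$$

Every mixture is within total variation distance $2n^{-2}$ of a density $(1-a)f_0+a1_{\{0\}}$. Estimating $a$ by a relative frequency shows that $R_n(1)\le C/n$.

A mixture with weights $\theta_j$ on $k_j$, of total $t$, equals $(1-t/2+2n\theta_x)/M$ at $x\ge1$. Under $f_0$, the observations are distinct with probability at least $1/2$. The likelihood is then maximized only by $t=1$ and $\theta_{X_i}=1/n$. Thus $\hat f_n(0)\ge1/4$, and $r_n^2\ge1/16$.

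**EXAMPLE 3.4.** Some logarithmic factor is needed. Let $\mu$ be uniform on $\{-1,1\}^{n+1}$, with coordinates $x_0,\dots,x_n$. As kernels take $f_0=1$ and

$$k_j(x)=1+ax_0+n^{-1/2}x_j,\qquad j=1,\dots,n,$$

where $na^2=\sqrt{\log n}$ and $n$ is large. Example 3.2 gives $\eta_n\le3/n$. The estimator $1+(\int x_0\,dP_n)x_0$ shows that $R_n(1)\le2/n$.

Put $S_j=\sqrt n\int x_j\,dP_n$ and $G=a\sqrt nS_0+\max_{j\ge1}S_j$. Under $f_0$, $G/\sqrt{\log n}\to\sqrt2$ in probability. A mixture with total weight $t$ on the $k_j$ has log-likelihood at most $tG$. The best $k_j$ has log-likelihood at least $G-n(a+n^{-1/2})^2$. So the MLE has $t\ge1/4$ with probability tending to one, and $r_n^2\ge c\sqrt{\log n}/n$.

## 4. General kernels

To reduce a general model to a finite one, we bracket the kernel. Suppose that $\mathscr Y_n\subset\mathscr Y$ satisfies

$$\theta_0(\mathscr Y_n)\ge1-n^{-3},\qquad\operatorname{Prob}\big(\hat\theta_n(\mathscr Y_n)<1\big)\le1/n.\tag{4.1}$$

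Except in Example 5.4, we take $\mathscr Y_n=\mathscr Y$. Suppose also that $\mathscr Y_n$ is partitioned into nonempty measurable sets $J_1,\dots,J_N$, and that there are functions $\kappa_j$ with

$$k(\cdot,y)\le\kappa_j\ \text{ for }y\in J_j,\qquad\int\kappa_j\,d\mu\le1+n^{-3}.\tag{4.2}$$

Only $\log N$ enters the bounds, so any $N$ that is polynomial in $n$ will do.

The *bracket model* consists of the mixtures of $k_j=\kappa_j/\int\kappa_j\,d\mu$. Its true density is $f_0'=\sum_j\theta_0(J_j\mid\mathscr Y_n)k_j$, and primes mark quantities that refer to it. From now on, $R_n$ may be computed using only mixing distributions on $\mathscr Y_n$. This can only make it smaller.

**LEMMA 4.1.** *Assume (4.1) and (4.2), and let $M\ge1$ and $\rho\ge1/n$. Suppose that $\operatorname{Prob}'(\mathscr E_n'(\delta))\le1/n$ whenever $\delta^2\ge M\{R_n'(2\delta)+\rho\}$. Then*

$$r_n^2\le CM\{R_n(r_n)+\rho\}.$$

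**PROOF.** For $f=f_\theta$ with $\theta(\mathscr Y_n)=1$, put $f'=\sum_j\theta(J_j)k_j$. Then $f\le(1+n^{-3})f'$. So the total variation distance between $f$ and $f'$, and hence $h^2(f,f')$, is at most $n^{-3}$. Every density in the bracket model arises in this way. For $f_0$ and $f_0'$, the corresponding bound is $2n^{-3}$.

Suppose the conclusion fails for a large $C$, and let $\delta=r_n/4$. If $h(f',f_0')\le2\delta$, then $h(f,f_0)\le r_n$. Using the same estimator in both models therefore gives $R_n'(2\delta)\le2R_n(r_n)+4n^{-2}$. So the assumption applies to $\delta$, and $\mathscr E_n'(\delta)$ has probability at most $1/n+2n^{-2}$ under $f_0$.

Furthermore,

$$P_0\big(f_0'>(1+1/n)f_0\big)\le n\int(f_0'-f_0)_+\,d\mu\le2n^{-2}.$$

By (4.1) and Lemma 1.1, with probability at least $1-3/n$,

$$\int(f_0'/\hat f_n')\,dP_n\le(1+1/n)(1+n^{-3})\le1+4/n .$$

Thus, outside an event of probability $5/n$, we have $h(\hat f_n',f_0')<\delta$ and hence $h(\hat f_n,f_0)\le2\delta$. This gives $r_n^2\le r_n^2/4+5/n$, a contradiction. □

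**EXAMPLE 4.2.** Let $(\mathscr Y,\tau)$ be a metric space that, for each $u\le1$, can be partitioned into at most $Ku^{-d}$ measurable sets of diameter at most $u$. Here $K\ge2$. Suppose that $k>0$ and

$$|\log k(x,y)-\log k(x,y')|\le b(x)\,\tau(y,y'),\qquad\int Ge^{b/K}\,d\mu\le K,$$

where $G=\sup_yk(\cdot,y)$. This includes exponential families with parameter in a compact subset of the interior of the natural parameter space. It also includes the location kernels proportional to $\exp(-|x-y|^\gamma)$, $0<\gamma\le1$, with bounded $y$ in any dimension.

Sets of diameter $n^{-3}K^{-2}$ satisfy (4.2), with $\kappa_j=\sup_{y\in J_j}k(\cdot,y)$. Take $B=\{b>K\log n\}$, so that $P_\theta(B)\le K/n$ throughout the bracket model. Using a partition into sets of diameter $1/(K\log n)$, divide the indices into at most $K(K\log n)^d$ groups such that $k_j\le2e^2k_i$ on $B^c$ for $i,j$ in the same group. Each group contributes at most $2e^2$ to $\sum_j\sup_{x\notin B}\pi_\theta(j\mid x)$. Theorem 3.1 and Lemma 4.1 now give, for every $\theta_0$,

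$$r_n^2\le C_{K,d}\,\log n\,\{R_n(r_n)+(\log n)^d/n\}.$$

## 5. Log-concavity in the parameter

When some observations locate the latent variable precisely, $\eta_n$ may be much larger than $1/n$. We show that for log-concave likelihoods the local minimax risk is then large as well. The first lemma holds in any mixture model, with $\pi_\theta(\cdot\mid x)$ the posterior distribution on $\mathscr Y$.

**LEMMA 5.1.** *Let $h(f_\theta,f_0)\le\delta$ and $m\ge2$. Suppose there are disjoint sets $I_1,\dots,I_m\subset\mathscr Y$ and disjoint sets $E_1,\dots,E_m\subset\mathscr X$ such that*

$$P_\theta(E_a)\ge1/n,\qquad\pi_\theta(I_a\mid x)\ge1-1/(4m)\ \text{ for }x\in E_a .$$

*Then $R_n(2\delta)\ge c\min(m/n,\delta^2)$.*

**PROOF.** Put $g=f_\theta$ and $g_a=g\,\pi_\theta(I_a\mid\cdot)$. For $u\in\mathbb R^m$, with Euclidean norm $|u|$, let

$$\|u\|_*^2=\int\Big(\sum_au_ag_a\Big)^2\big/g\,d\mu .$$

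On $E_a$, the function $\sum_bu_bg_b/g$ differs from $u_a$ by at most $|u|/(2m)$. Hence $\|u\|_*^2\ge|u|^2/(4n)$.

The $(m-1)$-dimensional ellipsoid

$$\Big\{u:\ \sum_au_a\theta(I_a)=0,\ \ \|u\|_*^2\le m/n\Big\}$$

therefore lies in the Euclidean ball of radius $2\sqrt m$. This ball is covered by $C^m$ cubes of side $1/2$, and one of them contains a fraction at least $C^{-m}$ of the volume of the ellipsoid. By comparison of volumes, that part contains at least $e^{10m}$ points at mutual $\|\cdot\|_*$-distance at least $c\sqrt{m/n}$. Translate one of these points to the origin. All of them then satisfy $\max_a|u_a|\le1/2$ and $\|u\|_*^2\le4m/n$.

Let $t=\min(1,\frac12\delta\sqrt{n/m})$. The corresponding densities $g+t\sum_au_ag_a$ belong to $\mathscr F$, lie between $g/2$ and $3g/2$, and are within distance $\delta$ of $g$. Their mutual Hellinger distances are at least $ct\sqrt{m/n}$. For $n$ observations, their Kullback–Leibler divergences from $g$ are at most $4m$. By Fano's lemma, every test between them has average error probability at least $1-(4m+\log2)/(10m)\ge1/2$. The result follows. □

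**LEMMA 5.2.** *Consider a finite model with $k_j=\kappa_j/a_j$, where $1\le a_j\le2$. Suppose that for every $x$ the sequence $j\mapsto\kappa_j(x)$ is log-concave and its support is an interval. Then*

$$\delta^2\ge C\ell^4\{R_n(2\delta)+1/n\}$$

*implies $\operatorname{Prob}(\mathscr E_n(\delta))\le1/n$. If the $\kappa_j$ take only the values 0 and 1, then $\ell^4$ may be replaced by $\ell^2$.*

**PROOF.** Fix $\theta\in\Theta(\delta)$. Put $\varepsilon=1/(8nN^2)$, and define the interval

$$S_x=\{j:\kappa_j(x)\ge\varepsilon\max_i\kappa_i(x)\}.$$

Since $f_\theta\ge\max_i\kappa_i/(2nN)$,

$$\pi_\theta(j\mid x)\le\theta_j/(4N)\qquad\text{for }j\notin S_x.\tag{5.1}$$

Let $t_0=0$. Given $t_{a-1}$, let $t_a$ be the smallest index for which

$$E_a=\{x:S_x\subset(t_{a-1},t_a]\}$$

has $P_\theta$-probability at least $1/n$. Stop when no such index exists, and let $m\le N$ be the number of steps. If $m\ge2$, then (5.1) and Lemma 5.1 give $R_n(2\delta)\ge c\min(m/n,\delta^2)$. By the assumption on $\delta$, we have in all cases

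$$(m+1)/n\le C\{R_n(2\delta)+1/n\}.\tag{5.2}$$

Let $B$ be the set of $x$ for which $S_x$ contains none of $t_1,\dots,t_m$. By minimality of the $t_a$, $P_\theta(B)\le(m+1)/n$. By (5.1),

$$\sum_j\sup_{x\notin B}\pi_\theta(j\mid x)\le1+\sum_{a=1}^m\ \sum_j\ \sup_{x:\ j,\,t_a\in S_x}\pi_\theta(j\mid x).\tag{5.3}$$

Fix $t=t_a$ and put $q=\log(1/\varepsilon)$. Divide the indices $j>t$ into the blocks

$$\{j:(1+1/q)^b\le j-t<(1+1/q)^{b+1}\},\qquad b=0,1,\dots .$$

At most $C\ell^2$ blocks are nonempty. If $i\le j$ lie in one block, then $v=(j-i)/(j-t)\le1/q$. When $j,t\in S_x$, log-concavity gives

$$\kappa_i(x)\ge\kappa_j(x)^{1-v}\kappa_t(x)^v\ge\kappa_j(x)/e .$$

Thus $\pi_\theta(j\mid x)\le2e\,\theta_j/\sum_i\theta_i$, where the sum is over the $i\le j$ in the block of $j$. These bounds add up to at most $2e\{1+\log(nN)\}$ over a block. The indices $j<t$ are treated in the same way, and $j=t$ contributes at most 1.

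Hence (5.3) is at most $1+C\ell^3m$. If the $\kappa_j$ are indicators, then $\kappa_i(x)=1$ for all $i$ between $t$ and $j$. One block on each side then suffices, and (5.3) is at most $1+C\ell m$.

With (5.2), we obtain $\eta_n(\delta)\le C\ell^3\{R_n(2\delta)+1/n\}$, and the same with $\ell$ in place of $\ell^3$ for indicators. Now apply Theorem 3.1. □

**THEOREM 5.3.** *Let $\mathscr Y_n$ be a compact interval satisfying (4.1), and suppose that $k(x,\cdot)$ is log-concave on $\mathscr Y_n$ for every $x$. Divide $\mathscr Y_n$ into $N$ intervals of equal length, and let $\kappa_j$ be the supremum of the kernel over the closure of the $j$th interval. If (4.2) holds, then*

$$r_n^2\le C\log^4(2nN)\,\{R_n(r_n)+1/n\}.$$

**PROOF.** Let $u$ be the common length. The function $y\mapsto\sup_{0\le v\le u}k(x,y-v)$ is a partial supremum of a jointly log-concave function, so it is log-concave. The $\kappa_j(x)$ are its values on an equally spaced grid. Apply Lemma 5.2 to the bracket model, and then Lemma 4.1. □

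**EXAMPLE 5.4.** Let $k(x,y)=k_0(x-y)$, where $k_0$ is any log-concave density on $\mathbb R$. Normal, Laplace, logistic, exponential and uniform errors are included. Let $\hat\theta_n$ maximize the likelihood over all distributions on $\mathbb R$, and suppose that $\int e^{a|y|}\,\theta_0(dy)<\infty$ for some $a>0$.

By Lemma 1.1, the function $y\mapsto\int\{k(\cdot,y)/\hat f_n\}\,dP_n$ is at most 1. So $\hat f_n(X_i)\ge\|k_0\|_\infty/n$ for each $i$. The same function has $\hat\theta_n$-integral 1, and hence equals 1 for $\hat\theta_n$-almost every $y$. For such a $y$, some $i$ has $k_0(X_i-y)\ge\|k_0\|_\infty/n$. Since $k_0$ and the law of $X_1$ have exponential tails, (4.1) holds for $\mathscr Y_n=[-b\log n,b\log n]$ with $b$ large enough.

For every interval $J$,

$$\int\sup_{y\in J}k_0(x-y)\,dx=1+|J|\,\|k_0\|_\infty .$$

So $N$ is polynomial in $n$, and Theorem 5.3 gives

$$r_n^2\le C'(\log n)^4\{R_n(r_n)+1/n\}.$$

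The constants $b$ and $C'$ depend only on $k_0$, $a$ and the exponential moment. Here $R_n$ refers to mixing distributions on $\mathscr Y_n$. This restriction matters: the full model is not totally bounded, and comparison with its local minimax risk would be uninformative.

Now let $X=YZ$, where $Y>0$ and $Z$ is an independent Beta$(1,p)$ variable with integer $p\ge1$, or an exponential variable. The density of $\log Z$ is log-concave, and taking logarithms changes neither the MLE nor Hellinger distances. So the same bound holds for the MLE of a decreasing, $p$-monotone or completely monotone density on $(0,\infty)$, provided that $\int(y^a+y^{-a})\,\theta_0(dy)<\infty$ for some $a>0$.

## 6. Interval censoring with an arbitrary inspection scheme

Let the event time $Y$ have distribution $\theta_0$ on $\mathbb R$. Let $T_1<\dots<T_K$ be inspection times, independent of $Y$. The joint law of $K$ and the times is arbitrary. Put $T_0=-\infty$ and $T_{K+1}=\infty$. We observe the times and the index $i$ for which $Y\in(T_{i-1},T_i]$.

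Take for $\mu$ the law of the inspection scheme combined with counting measure on $i\in\{1,\dots,K+1\}$. Then $k(x,y)$ is the indicator that $y$ lies in the observed interval. The cases $K=1$ and $K=2$ are Examples 3.3(a) and 3.3(b) of van de Geer (1993).

**THEOREM 6.1.** *There is an absolute constant $C$ such that, for every inspection scheme with $EK<\infty$, every $\theta_0$ and every $n\ge2$,*

$$r_n^2\le C\log^2\{n(2+EK)\}\,\{R_n(r_n)+1/n\}.$$

**PROOF.** Let $\Gamma$ be the measure that gives the expected number of inspections in a set. Its total mass is $EK$. Using its quantiles, divide $\mathbb R$ into $N\le n^3EK+1$ intervals $J_j=(z_{j-1},z_j]$, with $z_0=-\infty$ and $z_N=\infty$, such that $\Gamma((z_{j-1},z_j))\le n^{-3}$.

Let $\kappa_j(x)$ be the indicator that the observed interval meets $J_j$. The number of intervals $(T_{i-1},T_i]$ that meet $J_j$ is one more than the number of inspections in $(z_{j-1},z_j)$. So (4.2) holds. For each $x$, the indices with $\kappa_j(x)=1$ form an interval. Apply the last statement of Lemma 5.2, and then Lemma 4.1. □

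**EXAMPLE 6.2.** For $K=2$, van de Geer [(1993), Example 4.8(b)] conjectured that the Hellinger entropy is of order $\delta^{-1}(\log(1/\delta))^{1/2}$, which corresponds to the rate $n^{-1/3}(\log n)^{1/6}$. This rate has since been proved under boundedness conditions on the densities involved [van de Geer (1996), Geskus and Groeneboom (1999)]. Some such condition is necessary.

Let $\theta_0$ and the law of $T_1$ be uniform on $[0,1]$. Let $T_2-T_1$ be independent of $T_1$, with distribution function $s^a$ on $[0,1]$, where $0<a<1$. Divide $[0,1]$ into $m$ equal intervals. The probability that $Y\in(T_1,T_2]$ and that $(T_1,T_2]$ lies inside a given one of them is at least

$$\frac a{1+a}\,(2m)^{-2-a}.$$

Lemma 5.1 therefore applies with $m$ of order $n^{1/(2+a)}$. It shows that the minimax risk is at least of order $n^{-(1+a)/(2+a)}$.

This exceeds $n^{-2/3}$ by a power of $n$, so by (1.2) the conjectured entropy bound fails for this scheme. Thus the optimal rate depends on the inspection scheme. By Theorem 6.1, the MLE attains it up to a logarithmic factor for every scheme with $EK<\infty$.
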